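# Risk-averse k-clubs with a relaxed diameter: a staircase of subexponential bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The risk-averse $k$-club problem asks for an induced subgraph of diameter at most $k$ and of minimum risk in an $n$-vertex graph with stochastic vertex weights. We study the cost of attaining this risk when the returned cluster may have diameter $K$, for fixed $k\le K<2k$. The answer is governed by
$$t=1+\Big\lfloor \log_2\frac{k}{2k-K}\Big\rfloor .$$
Every graph has a family of $\exp(n^{1/t+o(1)})$ $K$-clubs such that each $k$-club lies inside one of them, and the exponent $1/t$ is best possible. This yields an algorithm with $\exp(O(n^{1/t}\log^2 n))$ risk evaluations, which is subexponential once $K\ge 3k/2$. For Conditional Value-at-Risk, no algorithm that sees the weights only through risk evaluations has a smaller exponent. For explicitly given scenarios and any fixed lower semicontinuous, expectation-bounded risk measure, a smaller exponent in the running time would solve 3-SAT with $M$ clauses in time $2^{O(M^{1-\varepsilon})}$ for some $\varepsilon>0$. The algorithm and this conditional lower bound also apply to the deterministic maximum $k$-club problem.

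**Keywords:** $k$-club; low-diameter clusters; coherent risk measures; containers; subexponential algorithms

## 1 Introduction

Cohesive groups in social, financial and communication networks are often modeled by *$k$-clubs*, the vertex sets that induce subgraphs of diameter at most $k$. For networks whose vertices carry random losses, Rysz, Mahdavi Pajouh, Krokhmal and Pasiliao [18] introduced the *risk-averse $k$-club* problem (RA-$k$). It asks for the $k$-club over which a unit of resource can be spread with the least risk.

They proved an $\mathcal{NP}$-hardness result and gave a branch-and-bound method with $O^*(1.62^n)$ nodes on graphs of order $n$. This bound comes from the maximum $k$-club algorithm of Chang et al. [6]; see [10] for recent work on exact algorithms. Accepting a smaller cluster helps little, since for $k\ge2$ the order of a maximum $k$-club is $\mathcal{NP}$-hard to approximate within $n^{1/2-\varepsilon}$ [3].

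The value of $k$, however, is a modeling choice, and one may prefer to concede some diameter and no risk. We therefore ask for a $K$-club whose risk is at most that of the best $k$-club. For $K=k$ this is RA-$k$. For $K\ge2k$ it suffices to examine the $n$ balls of radius $k$. We know of no earlier result on the range in between, either for RA-$k$ or for the maximum $k$-club problem.

In this study we treat the whole range. For fixed integers $1\le k\le K<2k$, put
$$s=2k-K,\qquad t=1+\lfloor\log_2(k/s)\rfloor,\qquad\text{so that}\qquad 2^{t-1}s\le k<2^ts. \tag{1}$$
The cost of the problem is $\exp(n^{1/t+o(1)})$, in the senses listed below.

| $K/k$ | $[1,\frac32)$ | $[\frac32,\frac74)$ | $[\frac74,\frac{15}8)$ | $[2-2^{1-t},\,2-2^{-t})$ |
|---|---|---|---|---|
| exponent of $n$ | $1$ | $1/2$ | $1/3$ | $1/t$ |

- **Algorithm.** The problem can be solved with $\exp(O(n^{1/t}\log^2n))$ risk evaluations and polynomial additional work per evaluation (Theorem 3).
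- **Structure.** In the worst case, $\exp(n^{1/t+o(1)})$ $K$-clubs are necessary and sufficient for every $k$-club to lie inside one of them (Theorem 4). This is unconditional.
- **Risk evaluations.** For Conditional Value-at-Risk, the exponent is optimal among algorithms that see the losses only through risk evaluations (Theorem 5). This is also unconditional.
- **Running time.** No smaller exponent is possible unless 3-SAT with $M$ clauses can be solved in time $2^{O(M^{1-\varepsilon})}$ for some $\varepsilon>0$ (Theorem 2). This holds for every fixed lower semicontinuous, expectation-bounded risk measure. For law-invariant coherent measures, it holds for every constant approximation factor below the one guaranteed by a single vertex. It also holds for approximating the maximum $k$-club within any constant factor.

Several ingredients come from earlier work. Guessing a small dominating set gives subexponential coloring algorithms on graphs of small diameter; see Mertzios and Spirakis [16] and Dębski, Piecyk and Rzążewski [8]. The breakpoints $2-2^{-t}$ are those of the diameter approximation scheme of Cairo, Grossi and Rizzi [5], and Lemma 4 is a form of their argument. The term "container" is borrowed from extremal combinatorics [4, 19].

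The main new ingredient is the construction of Section 3.1, which matches every breakpoint. Its vertices consist of a few explicit indices and a small amount of auxiliary data, as in the hardness constructions for computing the diameter; see Dalirrooyfard, Li and Vassilevska Williams [7] and the references there. Those constructions have breakpoints $2-1/j$. Here a weighted sum of order statistics, whose bound is preserved along paths, gives the breakpoints $2-2^{-t}$.

Section 2 defines the problem. Section 3 presents the construction, the complexity results and the algorithm. Section 4 specializes to higher moment coherent risk measures.

## 2 Risk-averse k-club problem with a relaxed diameter

Let $G=(V,E)$ be an undirected graph with $n$ vertices. We write $G[S]$ for the subgraph induced by $S$ and $d_G$ for distance in $G$. A nonempty set $S$ is a *$k$-club* if $d_{G[S]}(v,w)\le k$ for all $v,w\in S$. The family of all $k$-clubs is $\Gamma_G(k)$.

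The probability space is $[0,1)$ with Lebesgue measure. An instance divides it into finitely many intervals of rational length, the *scenarios*. It gives each vertex $v$ a loss $X_v$, which is a nonnegative rational constant on each scenario. A *risk measure* $\rho$ is a real-valued function on step functions, assumed lower semicontinuous (l.s.c.) on each finite-dimensional subspace. It is

- *expectation-bounded* if $\rho(X)=\mathsf EX$ for constant $X$ and $\rho(X)>\mathsf EX$ otherwise;
- *coherent* [2] if it is monotone, subadditive and positively homogeneous, and $\rho(X+c)=\rho(X)+c$ for constants $c$;
- *law-invariant* if $\rho(X)$ depends only on the distribution of $X$.

As in [18], the risk of a nonempty set $S\subseteq V$ is
$$\mathscr R(S)=\min\Big\{\rho\Big(\sum_{v\in S}u_vX_v\Big):\ \sum_{v\in S}u_v=1,\ u\ge0\Big\}. \tag{2}$$
We call a feasible $u$ a *portfolio* on $S$. Enlarging $S$ enlarges the set of portfolios, so
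$$\mathscr R(S_2)\le\mathscr R(S_1)\quad\text{whenever } S_1\subseteq S_2 . \tag{3}$$

Problem **RA-$(k,K)$** is to find $U\in\Gamma_G(K)$ such that
$$\mathscr R(U)\le \mathscr R^*:=\min\{\mathscr R(S):S\in\Gamma_G(k)\}. \tag{4}$$
The benchmark is thus the best $k$-club, and $U$ need not be the best $K$-club. For $\gamma\ge1$, a *$\gamma$-approximate* solution is a $K$-club with $\mathscr R(U)\le\gamma\mathscr R^*$.

A family $\mathcal C\subseteq\Gamma_G(K)$ is a *container family* if every $k$-club of $G$ is a subset of some member of $\mathcal C$. By (3), a member of least risk in such a family solves RA-$(k,K)$, whatever the losses and the risk measure. Let $C_{k,K}(n)$ be the least number such that every graph of order $n$ has a container family of at most that size.

Throughout, $k$ and $K$ are fixed, $s$ and $t$ are given by (1), and constants may depend on them.

## 3 Complexity and solution of the relaxed problem

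We first construct graphs whose $k$-clubs encode independent sets, and in which relaxing the diameter to $K$ admits no further sets of encoding vertices. We then derive the complexity results and present the algorithm.

### 3.1 A family of hard graphs

Maxima of vectors are taken coordinatewise. The vector $a-\tau$ is obtained by subtracting the number $\tau$ from every coordinate of $a$, and $\mathbf 1_A$ is the indicator vector of $A$.

For a finite list $a$ of nonnegative numbers, let $a_{[1]}\ge a_{[2]}\ge\cdots$ be its entries in nonincreasing order, padded with zeros. Define
$$\Phi(a)=\sum_{h=1}^{t+1}w_h\,a_{[h]},\qquad (w_1,w_2,\dots,w_{t+1})=(1,1,2,4,\dots,2^{t-1}).$$
The weights satisfy $w_{p+1}=w_1+\dots+w_p$ for $1\le p\le t$, and they sum to $2^t$. By (1), an integer vector $a$ therefore satisfies
$$\Phi(a)\le k\ \Longrightarrow\ a_{[t+1]}\le s-1. \tag{5}$$

**Lemma 1** *Let $a,b$ be nonnegative vectors with $\Phi(a),\Phi(b)\le k$, and let $0\le\tau\le k$. Then $c=\max\{a-\tau,\ b-(k-\tau),\ 0\}$ satisfies $\Phi(c)\le k$.*

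**Proof:** By symmetry, assume $\tau\le k/2$. Since $b_{[1]}+b_{[2]}\le k$, we have $b_{[2]}\le k/2\le k-\tau$. Hence $b-(k-\tau)$ has at most one positive entry, and that entry is at most $\tau$.

Let $a'=\max\{a-\tau,0\}$, and let $a''$ be the list $a'$ with one further entry $\tau$. The entries of $c$ are bounded by distinct entries of $a''$, so $\Phi(c)\le\Phi(a'')$. If $\tau\le a'_{[t+1]}$, then $\Phi(a'')=\Phi(a')\le k$.

Otherwise the $t+1$ largest entries of $a''$ are $a'_{[1]},\dots,a'_{[t]}$ and $\tau$. Let $p$ be the number of positive entries among $a'_{[1]},\dots,a'_{[t]}$. If $p=0$, then $\Phi(a'')=\tau\le k$. Let $p\ge1$. The definition of $\Phi$ pairs nondecreasing weights with nonincreasing entries, so any other pairing of the same entries gives at least as large a sum. Placing $\tau$ in position $p+1$ gives
$$\Phi(a'')\le\sum_{h=1}^pw_h(a_{[h]}-\tau)+w_{p+1}\tau=\sum_{h=1}^pw_ha_{[h]}\le k.\qquad\square$$

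The next statement is a simple case of the independence covering lemma of Lokshtanov et al. [15]. We include a direct proof.

**Lemma 2** *Fix $\Delta$. Given a graph $F$ on $\{1,\dots,m\}$, $m\ge2$, of maximum degree at most $\Delta$, one can construct in polynomial time a family $\mathcal A$ of $O((\log m)^{4t^2\Delta})$ independent sets such that every independent set with at most $2t$ elements lies in a member of $\mathcal A$.*

**Proof:** Write the vertices in binary. Choose a set $B$ of at most $4t^2\Delta$ bit positions and a set of patterns on $B$. Let $Z$ be the set of vertices showing one of these patterns, and put into $\mathcal A$ the set of isolated vertices of $F[Z]$. Doing this for all choices gives the stated number of independent sets.

Let $P$ be independent with $|P|\le2t$, and let $P^+$ be its set of neighbors. For each $i\in P$ and $j\in P^+$, put into $B$ a position where $i$ and $j$ differ. Take the patterns shown by the members of $P$. Then $P\subseteq Z$ and $Z\cap P^+=\emptyset$, so all vertices of $P$ are isolated in $F[Z]$. $\square$

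We now define a graph $G_F$. Its vertices are integer vectors. Informally, coordinate $i$ records how much closer than $k$ the vertex is to a terminal representing $i$.

A *background* is a vector of the form
$$z=\max\{0,\ \lambda_1\mathbf 1_{A_1},\dots,\lambda_r\mathbf 1_{A_r}\},\qquad \sum_{h=1}^r3^{\lambda_h}\le3^s, \tag{6}$$
where $r\ge0$, each $A_h\in\mathcal A$, and each $\lambda_h$ is an integer with $1\le\lambda_h\le s-1$.

The vertices of $G_F$ are the vectors $a\in\{0,\dots,k\}^m$ with the following properties:

(V1) $\Phi(a)\le k$.

(V2) If $ij$ is an edge of $F$ and $a_i,a_j>0$, then $a_i+a_j\le s-1$.

(V3) There is a background $z\le a$ for which $P=\{i:a_i>z_i\}$ has at most $t$ elements.

Any set $P$ arising in (V3) is called an *exceptional set* of $a$. Put $H(a)=\{i:a_i\ge s\}$. Backgrounds have entries at most $s-1$, so $H(a)$ lies in every exceptional set of $a$.

Distinct vertices $a,b$ are adjacent if $\|a-b\|_\infty\le1$ and no edge of $F$ joins $H(a)$ to $H(b)$. The vectors $v_i=k\mathbf 1_{\{i\}}$ satisfy (V1)–(V3) with $z=0$. They are the *terminals*.

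**Theorem 1** *Fix $\Delta$, and let $F$ be a graph on $\{1,\dots,m\}$, $m\ge2$, of maximum degree at most $\Delta$.*

*(i) The graph $G_F$ can be constructed in polynomial time and has $O(m^t\log^c m)$ vertices, where $c$ depends only on $k,K,\Delta$.*

*(ii) For every nonempty independent set $I$ of $F$, some $k$-club $S_I$ of $G_F$ contains $\{v_i:i\in I\}$.*

*(iii) If $ij$ is an edge of $F$, then $d_{G_F}(v_i,v_j)>K$. Hence the terminals in any $K$-club correspond to an independent set of $F$.*

**Proof:** (i) In (6) we have $r\le3^{s-1}$, so there are at most $(s|\mathcal A|+1)^{3^{s-1}}$ backgrounds. A vertex is obtained from a background by changing at most $t$ coordinates, which can be done in at most $(mk+1)^t$ ways. All these vectors can be listed and tested in polynomial time.

(ii) Let $S_I$ be the set of vertices that have an exceptional set contained in $I$. It contains $v_i$ for each $i\in I$. Take $a,b\in S_I$, with backgrounds $z,z'$ and corresponding exceptional sets $P,P'\subseteq I$. By Lemma 2, some $A\in\mathcal A$ contains $P\cup P'$. For $\tau=0,\dots,k$ define
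$$c^\tau=\max\{a-\tau,\ b-(k-\tau),\ 0\},\qquad \lambda^\tau=\min\{c^\tau_{[t+1]},\ \tau,\ k-\tau\},\qquad y^\tau=\max\{c^\tau,\ \lambda^\tau\mathbf 1_A\}.$$
Then $y^0=a$ and $y^k=b$. When $\tau$ increases by one, each coordinate of $c^\tau$ changes by at most one. The same is then true of $c^\tau_{[t+1]}$, of $\lambda^\tau$ and of each coordinate of $y^\tau$.

It suffices to show that $y^\tau\in S_I$ for $1\le\tau\le k-1$. Indeed, all the sets $H(y^\tau)$ then lie in the independent set $I$, so consecutive vectors are equal or adjacent. Fix such a $\tau$ and drop the superscripts.

*Property (V1).* We have $c\le y$, and a coordinate is raised only to the level $\lambda\le c_{[t+1]}$. So $y_{[h]}=c_{[h]}$ for $h\le t+1$, and Lemma 1 gives $\Phi(y)=\Phi(c)\le k$. By (5), we also obtain $\lambda\le s-1$.

*Property (V2).* Let $ij$ be an edge of $F$ with $y_i,y_j>0$. Since $A$ is independent, we may assume $j\notin A$. Then $y_j=c_j$. Moreover $j\notin P\cup P'$, so $a_j,b_j\le s-1$. By the symmetry between $(a,\tau)$ and $(b,k-\tau)$, assume $y_j=a_j-\tau$.

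If $y_i=a_i-\tau$, then $a_i,a_j>0$, and $y_i+y_j\le a_i+a_j\le s-1$. Otherwise $y_i$ equals $b_i-(k-\tau)$ or $\lambda$. Both are at most $\tau$, so $y_i+y_j\le a_j\le s-1$.

*Property (V3).* Put
$$z''=\max\{z-\tau,\ z'-(k-\tau),\ \lambda\mathbf 1_A,\ 0\}\le y .$$
Lower the levels in the representations (6) of $z$ and $z'$ by $\tau$ and $k-\tau$, respectively, and discard the terms whose level is no longer positive. Both shifts are at least one, so each list now contributes at most $3^{s-1}$ to the sum in (6). The term $\lambda\mathbf 1_A$, included if $\lambda>0$, also contributes at most $3^{s-1}$. Thus $z''$ is a background.

Let $P''=\{i:y_i>z''_i\}$ and take $i\in P''$. Then $y_i=c_i>0$, and one of the following holds:

- $c_i=a_i-\tau>z_i-\tau$, so that $i\in P$;
- $c_i=b_i-(k-\tau)>z'_i-(k-\tau)$, so that $i\in P'$.

Hence $P''\subseteq P\cup P'\subseteq I\cap A$. In particular, $c_i>z_i''\ge\lambda$ for all $i\in P''$.

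It remains to bound $|P''|$. If $\lambda=c_{[t+1]}$, then at most $t$ coordinates of $c$ exceed $\lambda$. If $\lambda=\tau$, the second alternative is impossible because $b_i-(k-\tau)\le\tau$, so $P''\subseteq P$. Likewise, if $\lambda=k-\tau$, then $P''\subseteq P'$. In each case $|P''|\le t$, and $y\in S_I$.

(iii) Let $v_i=a^0,a^1,\dots,a^\ell=v_j$ be a path. Let $q$ be the first index with $a^q_j\ge s$, and let $p$ be the last index before $q$ with $a^p_i\ge s$. By (V2), $a^p_j=0$ and $a^q_i=0$. Coordinates change by at most one per step, so $a^p_i=s$, $a^{p+1}_i=s-1$ and $a^q_j=s$. Consequently
$$p\ge k-s,\qquad q-p\ge s,\qquad \ell-q\ge k-s .$$
Suppose $q-p=s$. Then $a^{p+1}_j=1$. If $s\ge2$, the vertex $a^{p+1}$ violates (V2). If $s=1$, the edge $ij$ joins $H(a^p)$ to $H(a^{p+1})$, so these two vertices are not adjacent. Therefore $q-p\ge s+1$, and $\ell\ge2k-s+1=K+1$. $\square$

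### 3.2 Computational complexity

The lower bounds on running time use the following assumption.

**Hypothesis (H).** There is no $\varepsilon>0$ such that 3-SAT with $M$ clauses can be solved in time $2^{O(M^{1-\varepsilon})}$.

We do not use the Exponential Time Hypothesis, which is reported to have been refuted (see [12]). Hypothesis (H) is much weaker. It is compatible with every running time of the form $2^{M^{1-o(1)}}$.

Write $\operatorname{ind}(F)$ for the independence number of $F$. The next lemma is a standard consequence of the PCP theorem, by the reductions of [1, 11].

**Lemma 3** *For every $\delta\in(0,1)$ there are a constant $\Delta$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula with $M$ clauses, it outputs a graph $F$ of maximum degree at most $\Delta$, partitioned into $N=O(M\log^{O(1)}M)$ possibly empty cliques, called classes. If the formula is satisfiable, then $\operatorname{ind}(F)=N$. Otherwise $\operatorname{ind}(F)\le\delta N$.*

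**Proof:** Dinur's quasilinear PCP theorem [9], followed by the degree reduction of [17], transforms the formula in polynomial time into a 3-CNF formula with $O(M\log^{O(1)}M)$ clauses, in which each variable occurs a bounded number of times. Satisfiable formulas remain satisfiable. For unsatisfiable ones, every assignment violates at least a fraction $\varepsilon_0$ of the new clauses, where $\varepsilon_0>0$ is absolute.

Place an explicit constant-degree regular expander on the clauses, with nontrivial normalized eigenvalues at most $\xi<1$ in absolute value. The fraction of $\ell$-step walks that stay in a given set of density at most $1-\varepsilon_0$ is at most $(1-\varepsilon_0(1-\xi))^\ell$ [1]. Fix $\ell$ so that this is at most $\delta$.

Create one class for each $\ell$-step walk. Its vertices are the noncontradictory choices of one literal from each clause of the walk. Join two vertices if they are in the same class or contain complementary literals. Each class has bounded size and each variable appears on boundedly many walks, so the degrees are bounded.

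A satisfying assignment gives an independent set meeting every class. Conversely, the literals of an independent set extend to an assignment that satisfies all clauses on the corresponding walks. For an unsatisfiable formula there are at most $\delta N$ such walks. $\square$

For a law-invariant coherent risk measure, define
$$L(\rho)=\sup_{0<\beta\le1}\frac{\rho(\mathbf 1_{[0,\beta)})}{\beta}\in[1,\infty].$$
For such a measure, replacing $X$ by its average over a collection of equally likely scenarios does not increase $\rho(X)$. This follows from convexity, by averaging over all permutations of those scenarios.

**Theorem 2** *Fix $k\le K<2k$. None of the following problems can be solved in polynomial time unless $\mathcal P=\mathcal{NP}$. Under (H), none can be solved in time $2^{O(n^{1/t-\varepsilon})}$ times a polynomial in the input size, for any $\varepsilon>0$.*

*(a) RA-$(k,K)$, for any fixed l.s.c. expectation-bounded $\rho$.*

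*(b) Finding a $\gamma$-approximate solution of RA-$(k,K)$, for any fixed law-invariant coherent $\rho$ and any constant $1\le\gamma<L(\rho)$.*

*(c) Finding a $K$-club whose order is at least $1/\gamma$ times that of a maximum $k$-club, for any constant $\gamma\ge1$.*

**Proof:** Given a formula with $M$ clauses, apply Lemma 3 with a constant $\delta$ chosen below. The graph $F$ has $m\le(\Delta+1)N$ vertices. We may assume that $m$, and hence $N$, is large, since otherwise $\operatorname{ind}(F)$ can be computed directly. By Theorem 1(i), $G_F$ has $n_0=O(M^t\log^{O(1)}M)$ vertices.

If the formula is unsatisfiable, every $K$-club contains at most $\delta N$ terminals, by Theorem 1(iii). We show that if it is satisfiable, every valid output $U$ contains more than $\delta N$ terminals. Let $I$ be an independent set meeting all classes.

For (a) and (b), use $N$ equally likely scenarios, one per class. Terminal $v_i$ has loss $N$ in the scenario of its class and loss $0$ elsewhere, so its mean loss is $1$. Every other vertex has a constant integer loss $\Lambda\ge2$. The uniform portfolio on $\{v_i:i\in I\}$ has constant loss $1$. Hence $\mathscr R^*\le\mathscr R(S_I)\le1$.

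(a) Take $\delta=1/2$ and $\Lambda=2$. Let $Y$ be the loss of an optimal portfolio on $U$. Then $1\ge\rho(Y)\ge\mathsf EY\ge1$, so $Y$ is identically $1$. Since $\mathsf EY=1$, the portfolio uses only terminals. Since $Y$ is positive in each scenario, it uses a terminal from every class.

(b) Choose $\delta\in(0,1)$ with $\rho(\mathbf 1_{[0,\delta)})>\gamma\delta$, and take $\Lambda>\gamma$. Suppose $U$ has at most $\delta N$ terminals. Let $B$ be a union of $\lceil\delta N\rceil$ scenarios that includes those of their classes. Every portfolio on $U$ has a loss of the form $\theta\Lambda+(1-\theta)Y$, where $\theta\in[0,1]$, $\mathsf EY=1$, and $Y$ vanishes outside $B$. Averaging over the scenarios of $B$ gives, for large $N$,
$$\rho(Y)\ge\frac{\rho(\mathbf 1_B)}{\mathsf P(B)}\ge\frac{\rho(\mathbf 1_{[0,\delta)})}{\delta+1/N}>\gamma .$$
The risk of the portfolio is thus $\theta\Lambda+(1-\theta)\rho(Y)>\gamma\ge\gamma\mathscr R^*$. So $U$ is not a valid output.

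(c) Take a rational $\delta<1/(2\gamma)$ and put $W=\lceil n_0/(\delta N)\rceil$. Replace each terminal by a clique of $W$ copies, each inheriting its adjacencies. A terminal now counts as contained in $U$ if one of its copies is. Distances between copies of distinct vertices are unchanged, and the new graph has at most $n_0+mW=O(n_0)$ vertices. The set $S_I$ becomes a $k$-club of order at least $NW$. A set containing at most $\delta N$ terminals has order at most
$$n_0+\delta NW\le2\delta NW<NW/\gamma,$$
so it is not a valid output.

In all three cases, counting the terminals of the output decides satisfiability. The reduction takes polynomial time, and $n=O(M^t\log^{O(1)}M)$. For $0<\varepsilon<1/t$, an algorithm with the stated running time would therefore solve 3-SAT in time $2^{O(M^{1-t\varepsilon/2})}$. $\square$

The hardness proof in [18] selects one particular measure, the mean plus the variance. Part (a) with $K=k$ gives hardness of RA-$k$ for each l.s.c. expectation-bounded measure separately. The range of $\gamma$ in part (b) cannot be enlarged.

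**Proposition 1** *If $\rho$ is law-invariant and coherent and $L(\rho)<\infty$, then a single vertex of least mean loss is an $L(\rho)$-approximate solution.*

**Proof:** Let $v$ be such a vertex. Its loss is a nonnegative combination of indicators of scenarios. Subadditivity, homogeneity and law invariance give $\rho(X_v)\le L(\rho)\mathsf EX_v$. Now refine the scenarios into equally likely ones. Averaging over all of them shows that every portfolio loss $Y$ satisfies $\rho(Y)\ge\mathsf EY\ge\mathsf EX_v$. Thus $\mathsf EX_v\le\mathscr R^*$. $\square$

### 3.3 A combinatorial container algorithm

The algorithm guesses a small part of an optimal $k$-club and builds a container from it. The first step of the next proof is the halving argument of [5].

**Lemma 4** *Every $k$-club $S$ of order $\ell$ contains a set $D$ with $|D|\le\lfloor\ell^{1/t}\ln\ell\rfloor+1$ such that every vertex of $S$ is within distance $k-s$ of $D$ in $G[S]$.*

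**Proof:** All distances are taken in $G[S]$. We claim that if $j,\sigma$ are positive integers with $2^{j-1}\sigma\le k$, then any $j$ vertices are within distance $k-\sigma$ of a common vertex.

This is clear for $j=1$. For $j\ge2$, induction gives a vertex $x$ within distance $k-2\sigma$ of the first $j-1$ vertices. Move $\sigma$ steps from $x$ along a shortest path to the last vertex, stopping early if it is reached. The resulting vertex is within distance $k-\sigma$ of all $j$ vertices. This proves the claim, which by (1) applies with $j=t$ and $\sigma=s$.

Let $B(x)$ be the ball of radius $k-s$ around $x$. For any $W\subseteq S$, every $t$-tuple of elements of $W$ lies in some such ball, so
$$\sum_{x\in S}|B(x)\cap W|^t\ge|W|^t .$$
Hence some ball contains at least a fraction $\ell^{-1/t}$ of $W$. Choose balls greedily, taking $W$ to be the set not yet covered. After $d$ choices, at most $\ell\exp(-d\,\ell^{-1/t})$ vertices remain. This is less than one when $d>\ell^{1/t}\ln\ell$. $\square$

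Given a nonempty set $D$ and a set $U$, call $v\in U$ *admissible* if

(C1) $d_{G[U]}(v,x)\le k$ for every $x\in D$, and

(C2) $d_{G[U]}(v,x)\le k-s$ for some $x\in D$.

Distances to vertices outside $U$ are infinite.

**Algorithm 1: Container algorithm**

```
d := ⌊n^{1/t} ln n⌋ + 1;   best := ∞;
for each D ⊆ V with 1 ≤ |D| ≤ d do
    U := V;
    while some v ∈ U is not admissible do
        U := U \ {v};
    if U ≠ ∅ then
        r := 𝓡(U);
        if r < best then  U* := U;  best := r;
return U*;
```

**Theorem 3** *The sets evaluated by Algorithm 1 form a container family. The algorithm solves RA-$(k,K)$ in $\exp(O(n^{1/t}\log^2n))$ iterations. Each iteration takes polynomial time plus at most one evaluation of $\mathscr R$, and the working space is polynomial.*

**Proof:** Let $U$ be an evaluated set and let $v,w\in U$. By (C2), some $x\in D$ is within distance $k-s$ of $v$ in $G[U]$. By (C1), the same $x$ is within distance $k$ of $w$. So $d_{G[U]}(v,w)\le2k-s=K$, and $U$ is a $K$-club.

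Let $S$ be any $k$-club, and consider the iteration in which $D$ is the set given by Lemma 4. As long as $S\subseteq U$, distances between vertices of $S$ in $G[U]$ are at most those in $G[S]$. All vertices of $S$ are then admissible, so none is ever deleted.

The evaluated sets therefore form a container family, and (3) gives (4). There are at most $n^d$ choices of $D$. Each requires at most $n$ deletions and polynomially many breadth-first searches. $\square$

Only monotonicity of the objective was used. For nonnegative deterministic weights, the same algorithm finds a $K$-club at least as heavy as every $k$-club.

**Theorem 4** *For fixed $k\le K<2k$ there is a constant $c$ such that, for all large $n$,*
$$\frac{n^{1/t}}{\log^c n}\ \le\ \log_2 C_{k,K}(n)\ \le\ c\,n^{1/t}\log^2n .$$

**Proof:** The upper bound is Theorem 3. For the lower bound, let $F$ be a perfect matching with $\mu=\lceil n^{1/t}/\log^cn\rceil$ edges. If $c$ is large enough, $G_F$ has at most $n$ vertices by Theorem 1(i). Add isolated vertices to reach order $n$.

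The graph $F$ has $2^\mu$ maximum independent sets. The union of any two distinct ones, $I$ and $J$, contains an edge of $F$. By Theorem 1(iii), no $K$-club contains both $S_I$ and $S_J$. So every container family has at least $2^\mu$ members. $\square$

## 4 Case study: higher moment coherent risk measures

We now apply the results to the measures and diameters used in the experiments of [18].

### 4.1 Approximation thresholds

The higher moment coherent risk measures [13] are
$$\mathrm{HMCR}_{\alpha,p}(X)=\min_{\eta\in\mathbb R}\ \eta+(1-\alpha)^{-1}\|(X-\eta)^+\|_p,\qquad\alpha\in(0,1),\ p\ge1 .$$
They are law-invariant and coherent. The case $p=1$ is the Conditional Value-at-Risk $\mathrm{CVaR}_\alpha$, the mean of the worst outcomes of total probability $1-\alpha$ (see [14]). For this measure $L(\rho)=1/(1-\alpha)$.

For $p>1$, treating $\eta\le0$ and $\eta\ge0$ separately gives $\mathrm{HMCR}_{\alpha,p}(\mathbf 1_{[0,\beta)})\ge\alpha\beta^{1/p}$. Hence $L(\rho)=\infty$, and under (H) no constant-factor loss in risk lowers the exponent.

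Table 1 lists the exponents for $k=2,3,4$.

| | $K=k$ | $K=k+1$ | $K=k+2$ | $K=k+3$ |
|---|---|---|---|---|
| $k=2$ | $1$ | $1/2$ | – | – |
| $k=3$ | $1$ | $1$ | $1/2$ | – |
| $k=4$ | $1$ | $1$ | $1/2$ | $1/3$ |

Table 1: The exponent $1/t$. A dash means that $K\ge2k$, so that $n$ risk evaluations suffice.

### 4.2 The number of risk evaluations

Algorithm 1 reads the losses only through values $\mathscr R(S)$, as does the bounding step of the method in [18]. For algorithms of this kind the lower bound needs no complexity assumption. The queried sets may be arbitrary, and the number of scenarios is unrestricted.

**Theorem 5** *Fix $k\le K<2k$ and a rational $\alpha\in(0,1)$, and let $\rho=\mathrm{CVaR}_\alpha$. Consider an algorithm, possibly randomized, that knows $G$ and accesses the losses only by evaluating $\mathscr R$. Suppose it solves every instance of RA-$(k,K)$ with probability at least $1/2$. Then, for a constant $c$ and all large $n$, it makes at least $2^{n^{1/t}/\log^cn}$ evaluations in the worst case on graphs of order $n$.*

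**Proof:** Use the graph from the proof of Theorem 4, with $\mu\ge2$. Let $\mathcal I$ be the family of the $2^\mu$ maximum independent sets of $F$, and write $T_J=\{v_j:j\in J\}$. Call a set *conflicting* if it contains $v_i$ and $v_j$ for some edge $ij$ of $F$.

Choose $I\in\mathcal I$ uniformly at random. Fix a rational $\epsilon>0$ with $\epsilon<1-\alpha$ and $\epsilon\mu2^\mu<\alpha$. The scenarios are:

- one of probability $1-\alpha-\epsilon$, in which every vertex has loss $1$;
- one of probability $\epsilon$, in which every vertex has loss $1-\frac1{2\mu}$;
- for each $J\in\mathcal I$ and $i\in I$, one of probability $\epsilon$, with loss vector $1-\frac12\mathbf 1_{T_J}-\frac12\mathbf 1_{\{v_i\}}$;
- one with the remaining probability, in which all losses are $0$.

The largest loss of a portfolio $u$ among scenarios of the third kind is $1-g(u)$, where
$$g(u)=\frac12\sum_{ij\in E(F)}\min\{u_{v_i},u_{v_j}\}+\frac12\min_{i\in I}u_{v_i}.$$
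The worst outcomes of total probability $1-\alpha$ consist of the first scenario and a worst scenario of probability $\epsilon$. The risk of $u$ is therefore
$$1-\frac{\epsilon}{1-\alpha}\min\Big\{\frac1{2\mu},\ g(u)\Big\}.$$

If $S$ is conflicting or contains $T_I$, some portfolio on $S$ has $g(u)\ge1/(2\mu)$. Otherwise $g$ vanishes on all portfolios on $S$. So $\mathscr R$ takes just two values, neither depending on $I$, and the lower one is taken exactly on the sets that are conflicting or contain $T_I$.

The $k$-club $S_I$ has the lower value. No $K$-club is conflicting, so a correct output must be a nonconflicting set that contains $T_I$.

Suppose the algorithm makes at most $q$ evaluations, and fix its random choices. Simulate it for at most $q$ evaluations, answering with the lower value exactly on conflicting sets. A nonconflicting set contains $T_J$ for at most one $J\in\mathcal I$. The nonconflicting sets among the queries and the output thus single out at most $q+1$ members of $\mathcal I$. If $I$ is not among them, the true run agrees with the simulation and fails.

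The success probability is consequently at most $(q+1)2^{-\mu}$, so $q\ge2^{\mu-1}-1$. Increasing the constant $c$ of Theorem 4 gives the claim. $\square$

## 5 Conclusions

For all fixed $k\le K<2k$, we have shown that $\exp(n^{1/t+o(1)})$ $K$-clubs are sufficient, and in the worst case necessary, to contain all $k$-clubs of a graph. The same expression gives the number of risk evaluations needed to match the best $k$-club under CVaR. Under Hypothesis (H), it also gives the optimal running time for CVaR with explicit scenarios and for the maximum $k$-club objective. The exponent stays at $1$ until the diameter has been relaxed by one half, and then drops one step each time the remaining gap to $2k$ is halved.

Two questions remain open. The first is the correct power of the logarithm in Theorem 4. The second is the complexity of RA-$(k,K)$ when the number of scenarios is bounded, since that number grows with $n$ in both Theorem 2 and Theorem 5.

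## References

[1] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Computational Complexity*, 5:60–75, 1995.

[2] P. Artzner, F. Delbaen, J.-M. Eber, and D. Heath. Coherent measures of risk. *Mathematical Finance*, 9(3):203–228, 1999.

[3] Y. Asahiro, Y. Doi, E. Miyano, K. Samizo, and H. Shimizu. Optimal approximation algorithms for maximum distance-bounded subgraph problems. *Algorithmica*, 80:1834–1856, 2018.

[4] J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *Journal of the American Mathematical Society*, 28:669–709, 2015.

[5] M. Cairo, R. Grossi, and R. Rizzi. New bounds for approximating extremal distances in undirected graphs. In *Proceedings of SODA*, pages 363–376, 2016.

[6] M.-S. Chang, L.-J. Hung, C.-R. Lin, and P.-C. Su. Finding large k-clubs in undirected graphs. *Computing*, 95(9):739–758, 2013.

[7] M. Dalirrooyfard, R. Li, and V. Vassilevska Williams. Hardness of approximate diameter: now for undirected graphs. In *Proceedings of FOCS*, 2021. arXiv:2106.06026.

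[8] M. Dębski, M. Piecyk, and P. Rzążewski. Faster 3-coloring of small-diameter graphs. arXiv:2104.13860, 2021.

[9] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), Article 12, 2007.

[10] J. Dumont, M. Lampis, M. Liedloff, A. Perez, and I. Todinca. On maximum 2-clubs. In *Proceedings of IPEC*, LIPIcs 358, Article 13, 2025.

[11] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2):268–292, 1996.

[12] T. Koana, S. Kumabe, and J. Nederlof. Subexponential-time algorithms for k-Set Cover and Hamiltonicity via containers. arXiv:2612.05927, 2026.

[13] P. A. Krokhmal. Higher moment coherent risk measures. *Quantitative Finance*, 7:373–387, 2007.

[14] P. Krokhmal, M. Zabarankin, and S. Uryasev. Modeling and optimization of risk. *Surveys in Operations Research and Management Science*, 16(2):49–66, 2011.

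[15] D. Lokshtanov, F. Panolan, S. Saurabh, R. Sharma, and M. Zehavi. Covering small independent sets and separators with applications to parameterized algorithms. *ACM Transactions on Algorithms*, 16(3), 2020.

[16] G. B. Mertzios and P. G. Spirakis. Algorithms and almost tight results for 3-colorability of small diameter graphs. *Algorithmica*, 74:385–414, 2016.

[17] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3):425–440, 1991.

[18] M. Rysz, F. Mahdavi Pajouh, P. Krokhmal, and E. L. Pasiliao. Identifying risk-averse low-diameter clusters in graphs with stochastic vertex weights. *Annals of Operations Research*, 262:89–108, 2018.

[19] D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 201:925–992, 2015.
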